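# Counting Nonzeros: A Short Proof of Fast Initial Convergence for Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study greedy coordinate descent (GCD), started at zero, on problems with a 1-norm penalty or non-negativity constraints. Fang, Fan, Sun, and Friedlander (2020) showed that its early convergence rate is governed by the sparsity of the solution. We prove their theorem by one short induction that uses no earlier result about GCD. The idea is to index the bound by the average of the iteration count and the current number of nonzeros. The resulting statement is slightly stronger than the original. It also yields their working-set bounds and their rate for a relaxed selection rule. A variant of the induction increases the number of contraction factors after $t$ iterations from $\lceil t/2\rceil$ to $\lceil 2t/3\rceil$.

## 1 Introduction

Greedy coordinate descent changes one variable per iteration, namely the one that most violates the optimality conditions. When it starts at zero, its early iterates are sparse. If the solution is sparse too, then early progress depends only on the curvature of the objective along sparse directions. The main theorem of Fang et al. (2020, Theorem 4) makes this precise.

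The obstacle to a proof is that an update may stop at zero and achieve almost nothing. The existing argument extracts a subsequence of "good" iterations, bounds its length, and bounds the sparsity of its members. It then combines an imported descent lemma with a conjugate-function estimate.

We instead strengthen the statement so that it passes directly from each iterate to the next. Both regularizers are handled at once, and the proximal map is never evaluated. Section A of the supplement contains the whole proof. The other proofs in the supplement concern consequences and extensions.

## 2 Related Work

### 2.1 Greedy coordinate descent (GCD)

For smooth problems, Nutini et al. (2015) obtained the rate $1-\mu_1/L$ by measuring strong convexity in the 1-norm. Karimireddy et al. (2019) extended this analysis to 1-norm penalties and box constraints. They introduced the post-processing step used below and showed that at least half of the iterations are good. Fang et al. (2020) combined that result with strong convexity over sparse vectors; see also Fang (2021). These two papers are the closest to ours, and together they contain the only earlier proof of the theorem that we know.

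### 2.2 Descent arguments and drop steps

Two ideas in our proof come from elsewhere. The first is to control both the decrease of the objective and the size of a subgradient by the step length, as in Attouch et al. (2013). The subgradient then bounds the objective gap by an inequality of Polyak–Łojasiewicz type (Nutini et al., 2015; Karimi et al., 2016). The second is that unproductive steps shrink an active set, which Lacoste-Julien and Jaggi (2015) use to count the drop steps of the away-step Frank–Wolfe method. We build this count into the induction hypothesis, where it also selects the curvature constant.

### 2.3 Sparsity pattern identification

A zero coordinate stays at zero once its partial derivative is close enough to its value at the solution (Nutini et al., 2019). Fang et al. (2020) turn this into a bound on the number of coordinates that GCD ever uses. Section 4.3 follows their argument.

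## 3 Problem statement

The problem is to minimize

$$F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^d g_i(x_i),$$

over $x\in\mathbb R^d$, under the assumptions of Fang et al. (2020):

- $f$ is differentiable and $\nabla_i f$ is $L_i$-Lipschitz along coordinate $i$. We put $L:=\max_i L_i$. Integration gives
$$f(x+he_i)\le f(x)+h\nabla_i f(x)+\tfrac{L_i}{2}h^2. \tag{1}$$
- $f$ is strongly convex, with constants $\mu_1>0$ in the 1-norm and $\mu_2>0$ in the 2-norm.
- $g$ is either $\lambda\|\cdot\|_1$ or the indicator function of the non-negative orthant.
- $\|\nabla f(x)-\nabla f(y)\|_\infty\le L_\infty\|x-y\|_1$ for all $x,y$. Only Section 4.3 uses this.

For either regularizer, $\partial g_i$ is constant on each open half-line, and its value there is contained in $\partial g_i(0)$. That is,

$$\partial g_i(b)\subseteq\partial g_i(a)\qquad\text{if } a=0 \text{ or } ab>0. \tag{2}$$

**Selection rule (GS-s).** Choose any $i$ that maximizes
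$$Q_i(x):=\min_{u\in\partial g_i(x_i)}|\nabla_i f(x)+u|.$$

**Algorithm 1** (GCD with post-processing). Set $x^0=0$. For $t=0,1,2,\dots$, with $x=x^t$:

1. *Selection:* choose $i$ by the GS-s rule.
2. *Prox step:* let $p$ agree with $x$, except that $p_i=\operatorname{prox}_{g_i/L_i}\big(x_i-\nabla_i f(x)/L_i\big)$.
3. *Post-processing:* set $x^{t+1}=p$, except that $x^{t+1}_i=0$ if $x_ip_i<0$.

Let $x^*$ be the minimizer of $F$, and write

$$E_t:=F(x^t)-F(x^*),\qquad s_t:=|\operatorname{supp}(x^t)|,\qquad \tau:=|\operatorname{supp}(x^*)|.$$

We assume $\tau\ge1$, since otherwise every iterate equals $x^*=0$.

**Definition 1.** For $m\ge1$, let $\mu_1^{(m)}$ be the largest $\mu$ such that

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\mu}{2}\|y-x\|_1^2 \quad\text{whenever } |\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le m. \tag{3}$$

The Cauchy–Schwarz inequality and (1) give

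$$\max\{\mu_1,\ \mu_2/m\}\le\mu_1^{(m)}\le L. \tag{4}$$

**Definition 2.** The *working set* is $W_t:=\bigcup_{j\le t}\operatorname{supp}(x^j)$, and $W:=\bigcup_t W_t$.

Until $x^*$ is reached, the selected coordinate has $Q_i>0$ and therefore moves. So $W$ is the set of selected coordinates, ignoring idle selections made at $x^*$.

### 3.1 The benefit of counting nonzeros

Define

$$P_n:=\prod_{j=0}^{n-1}\Big(1-\frac{\mu_1^{(\tau+j)}}{L}\Big),\qquad P_0:=1.$$

By (4), every factor lies in $[0,1]$. The theorem of Fang et al. states that $E_t\le P_{\lceil t/2\rceil}E_0$ for $t<d-\tau$.

This is a poor induction hypothesis, because it may demand a new factor during an iteration that makes almost no progress. We replace $\lceil t/2\rceil$ by

$$k_t:=\Big\lceil\frac{t+s_t}{2}\Big\rceil .$$

This index stands still when a coordinate returns to zero. It is also at least $s_t$, so the next factor in the product always has a curvature constant that is valid at the current iterate.

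## 4 Analysis

### 4.1 A motivating example

Minimize $f(x)=5x_1^2+3x_1x_2+\tfrac12x_2^2-10x_1-9x_2$ over $x\ge0$, with $L_1=10$ and $L_2=1$. Algorithm 1 runs as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x^t$ | $(0,0)$ | $(1,0)$ | $(1,6)$ | $(0,6)$ | $(0,9)$ |
| $E_t$ | 40.5 | 35.5 | 17.5 | 4.5 | 0 |
| $\max_i Q_i(x^t)$ | 10 | 6 | 18 | 3 | 0 |
| $k_t$ | 0 | 1 | 2 | 2 | 3 |

In a smooth problem, each step would gain at least $\max_iQ_i^2/(2L)$. Here the step from $x^2$ gains only $13<18^2/20$. It is also the one step at which $k_t$ does not advance.

This step does not trigger post-processing. It is therefore good under the definition printed in the supplement of Fang et al., although it violates their Lemma 12. Their argument needs the convention of Karimireddy et al. (2019), under which a step that ends at zero is also bad. Tracking the support covers both ways of reaching zero.

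### 4.2 Initial convergence

**Theorem 1.** *For every $t\ge0$, the iterates of Algorithm 1 satisfy*

$$E_t\le P_{k_t}E_0. \tag{5}$$

*In particular,*

$$E_t\le\prod_{j=1}^{\lceil t/2\rceil}\Big(1-\frac{\mu_1^{(\tau+j-1)}}{L}\Big)E_0\le\prod_{j=1}^{\lceil t/2\rceil}\Big(1-\frac{\mu_2}{(\tau+j-1)L}\Big)E_0. \tag{6}$$

**Comparison of statements.** The inequalities (6) are bounds (11) and (12) of Fang et al. (2020, Theorem 4), for the same algorithm and with the same constants. Bound (5) has about $s_t/2$ more factors, holds for all $t$, and allows ties in the selection rule. The proof uses only (2) and the fact that each $g_i$ is closed, convex, and finite at zero. It therefore also covers weighted 1-norms and the non-negative LASSO.

**Comparison of proofs.** We still distinguish two kinds of iteration, but three parts of the earlier proof are gone.

- *The imported descent lemma.* Karimireddy et al. derive it from explicit update formulas, treating penalties and constraints separately. Here the optimality condition of the prox step supplies one subgradient, and (2) lets us use it at both ends of the step.
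- *The subsequence of good iterations.* We need neither its length nor the sparsity of its $m$th member. The only combinatorial fact used is that a step changes one coordinate.
- *The conjugate of the squared 1-norm.* Comparing the iterate with $x^*$ alone leaves a scalar quadratic.

A different index gives a further improvement.

**Proposition 2.** *For every $t\ge0$, the iterates of Algorithm 1 satisfy $E_t\le P_{\lceil 2t/3\rceil}E_0$.*

In particular, $E_t\le(1-\mu_1/L)^{\lceil 2t/3\rceil}E_0$. For proximal GS-s updates, this improves the exponent $\lceil t/2\rceil$ of Karimireddy et al. (2019, Theorem 1). We are not aware of an earlier statement of this bound.

### 4.3 Support identification

Write $\partial g_i(x_i^*)=[\ell_i,u_i]$, allowing $\ell_i=-\infty$. This interval contains $-\nabla_if(x^*)$, with margin

$$\delta_i:=\min\{-\nabla_i f(x^*)-\ell_i,\ u_i+\nabla_i f(x^*)\}.$$

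Let $N(\alpha):=|\{i:\delta_i<\alpha\}|$, which is $d-p_\delta(\alpha)$ in the notation of Fang et al.

**Corollary 3** (Working set bounds). *For every integer $n\ge0$,*

$$|W|\le n+N\Big(L_\infty\sup_{j\ge n}\|x^j-x^*\|_1\Big)\quad\text{and}\quad |W|\le n+N\Big(L_\infty\sqrt{2P_nE_0/\mu_1}\Big).$$

These are Theorem 5 and Corollary 6 of Fang et al. The same $n$ appears twice in the second bound because $k_t$, which counts contraction factors, also bounds $|W_t|$.

## 5 Relaxed selection rules

The $\Delta$-GS-s rule of Fang et al., with $\Delta\in(0,1]$, gives priority to coordinates already in the working set. Every coordinate that it selects satisfies

$$Q_i(x^t)^2\ge\Delta\max_jQ_j(x^t)^2. \tag{7}$$

Let $\mu_W$ be the best 1-norm strong convexity constant of $f$ on vectors supported in $W$. Then $L\ge\mu_W\ge\mu_1^{(|W|)}\ge\max\{\mu_1,\mu_2/|W|\}$.

**Corollary 4.** *If Algorithm 1 uses any rule that satisfies (7), and $W$ is the resulting working set, then for every $t\ge0$,*

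$$E_t\le\Big(1-\frac{\Delta\mu_W}{L}\Big)^{k_t}E_0.$$

This implies Theorem 8 of Fang et al. and, for $\Delta=1$, their Theorem Sketch 2.

## 6 Conclusions

Once the number of nonzeros is part of the statement, the sparse convergence rate of GCD follows by a direct induction. The same index counts contractions, selects the curvature constant, and bounds the working set. We do not know whether the fraction $2/3$ in Proposition 2 is optimal, or whether comparable bounds hold without post-processing.

# Supplement

## A Proof of Theorem 1

We prove (5) by induction, the case $t=0$ being an equality. Let $x=x^t$, let $i$ be the selected coordinate, and write $p=x+he_i$. The optimality condition of the prox step is

$$c:=-\nabla_i f(x)-L_ih\ \in\ \partial g_i(p_i).$$

Hence $g_i(p_i)-g_i(x_i)\le ch$, and adding (1) gives

$$F(p)\le F(x)-\tfrac{L_i}{2}h^2. \tag{8}$$

*Suppose that the support shrinks.* Then $k_{t+1}=k_t$. Since $x^{t+1}$ lies on the segment from $x$ to $p$, convexity and (8) give $E_{t+1}\le E_t$. So (5) persists.

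*Otherwise,* $x_i=0$ or $x_ip_i>0$. Then $x^{t+1}=p$, and $c\in\partial g_i(x_i)$ by (2), so $Q_i(x)\le L_i|h|$. Because $i$ maximizes $Q_i(x)$, some $u\in\partial g(x)$ satisfies $\|\nabla f(x)+u\|_\infty\le L_i|h|$.

From $s_t\le t$ we get $s_t\le k_t$. Thus (3) applies to $x$ and $x^*$ with $\mu=\mu_1^{(\tau+k_t)}$. Put $r=\|x-x^*\|_1$. Using the subgradient inequality for $u$ in the first step and (8) in the last,

$$E_t\le\langle\nabla f(x)+u,\,x-x^*\rangle-\frac\mu2r^2\le L_i|h|\,r-\frac\mu2r^2\le\frac{L_i^2h^2}{2\mu}\le\frac L\mu\,(E_t-E_{t+1}). \tag{9}$$

Therefore $E_{t+1}\le(1-\mu/L)E_t\le P_{k_t+1}E_0$. Since $k_{t+1}\le k_t+1$, the induction is complete.

Finally, (6) follows from $k_t\ge\lceil t/2\rceil$ and (4). ∎

## B Proof of Proposition 2

Call a nonzero coordinate of $x^t$ *revisited* if it has been selected again since it last left zero. Let $v_t$ be the number of such coordinates. We repeat the induction of Section A with the index

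$$k'_t:=\Big\lceil\frac{2t+s_t+v_t}{3}\Big\rceil\ \ge\ \max\{s_t,\lceil 2t/3\rceil\}.$$

At each step the numerator increases by $0$, $1$, $2$, or $3$, so $k'_t\le k'_{t+1}\le k'_t+1$. If the support does not shrink, (9) supplies the next factor as before. If a revisited coordinate is removed, the index is unchanged and $E_{t+1}\le E_t$ suffices.

In the remaining case, iteration $t$ removes a coordinate $i$ whose previous selection, at some iteration $j<t$, moved it from $0$ to its present value $a$. Then $x^{t+1}=x+\theta he_i$, with $\theta\in(0,1]$ and $\theta h=-a$. Convexity and (8) give

$$E_t-E_{t+1}\ge\theta\,\tfrac{L_i}{2}h^2\ge\tfrac{L_i}{2}a^2.$$

Since $s_j\le k'_j\le k'_t$, inequality (9) holds at iteration $j$ with $\mu=\mu_1^{(\tau+k'_t)}$ and step $a$. Hence

$$E_t\le E_j\le\frac{L_i^2a^2}{2\mu}\le\frac L\mu(E_t-E_{t+1}),$$

which again supplies the next factor. ∎

## C Proof of Corollary 3

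Put $\alpha_t:=L_\infty\sup_{j\ge t}\|x^j-x^*\|_1$. A coordinate $i\in W\setminus W_t$ leaves zero at some iteration $j\ge t$, which requires $-\nabla_if(x^j)\notin\partial g_i(0)$. By (2), $\partial g_i(0)$ contains $\partial g_i(x_i^*)$, and so it contains every number within $\delta_i$ of $-\nabla_if(x^*)$. Thus $\delta_i<|\nabla_if(x^j)-\nabla_if(x^*)|\le\alpha_t$, and

$$|W|\le|W_t|+N(\alpha_t). \tag{10}$$

Taking $t=n$ and using $|W_n|\le n$ proves the first bound.

Each coordinate in $W_t\setminus\operatorname{supp}(x^t)$ has been selected at least twice. Hence $t\ge s_t+2(|W_t|-s_t)$, which gives $|W_t|\le k_t$. The sequence $k_t$ starts at zero, is unbounded, and increases by at most one per step, so we may choose $t$ with $k_t=n$. For $j\ge t$, strong convexity, monotonicity of the gap, and (5) give

$$\tfrac{\mu_1}{2}\|x^j-x^*\|_1^2\le E_j\le E_t\le P_nE_0.$$

Substituting into (10) proves the second bound. ∎

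## D Proof of Corollary 4

Under (7), the subgradient bound in Section A becomes $\|\nabla f(x)+u\|_\infty\le L_i|h|/\sqrt\Delta$. The factor supplied by (9) is then $1-\Delta\mu/L$, for any $\mu>0$ such that the inequality in (3) holds at $x=x^t$ and $y=x^*$.

Running the induction with $\mu=\mu_1$ shows that $E_t\to0$, so $x^t\to x^*$. Every iterate is supported in $W$, and therefore so is $x^*$. We may then run the induction with $\mu=\mu_W$, which gives the claim. ∎
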